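# Fast Best Policy Identification via Geometric Programming and Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence identification of the unique optimal policy of a finite-horizon tabular MDP with unknown transitions and binary rewards. The instance-specific lower bound $T^\star\log(1/\delta)$ involves a non-convex minimization, which has been the main obstacle to efficient near-optimal algorithms. We show that allowing transition probabilities to sum to less than one turns this minimization into a few geometric programs, and we bound the resulting loss. This leads to Relaxed Frank-Wolfe Sampling (`RFWS`), a polynomial-time algorithm that works with a generative model, or online when every state is reachable. Its sample complexity is at most $U\log(1/\delta)$ plus a polynomial lower-order remainder.

With horizon $H$ and at most $A$ actions per state, $U\le(1+AH^2)T^\star$, and $U$ exceeds $(1+\eta)T^\star$ by at most a term linear in the inverse gaps. If the model has a known best and a known worst absorbing state, then $U\le(H+1)T^\star$, and $U=T^\star$ on trees. For this class, with a generative model and state-dependent action sets, the factor $H$ is optimal up to a universal constant among polynomial-time algorithms with polynomial remainder. This last result assumes the randomized Small-Set Expansion Hypothesis.

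## 1 Introduction

Best policy identification (BPI) is the pure exploration task of finding the optimal policy of an unknown Markov decision process (MDP) from as few observations as possible. For many bandit problems, the optimal sample complexity of each instance is attained by a simple algorithm, such as the Frank-Wolfe Sampling (`FWS`) of Wang, Tzeng and Proutiere [1]. These authors ask whether their approach extends to learning an optimal policy in MDPs. We address this question.

Consider an MDP with disjoint non-empty state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and let $\mathcal S_{H+1}$ consist of a terminal state. Each state has between $1$ and $A$ actions, and some state has at least two. Let $\mathcal X$ be the set of state-action pairs and $K=|\mathcal X|$. A pair $x$ at step $h$ returns an *outcome* $(r,s')\in\{0,1\}\times\mathcal S_{h+1}$, whose joint law $p_x$ is arbitrary and unknown. We call $p=(p_x)$ a *kernel*.

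Let $\Lambda$ be the set of kernels with a unique optimal action in every state. For $p\in\Lambda$, write $\pi^\star(p)$ for the optimal policy, $\Delta_z=V^\star(s)-Q^\star(z)$ for the gap of a suboptimal pair $z=(s,a)$, and $\Delta_{\min}$ for the smallest gap.

In each round, the learner runs one *experiment*. With a *generative model*, she samples a pair of her choice. In the *online model*, she runs a deterministic policy for one episode. Let $\Omega(p)\subset\mathbb R_+^{\mathcal X}$ be the convex hull of the vectors of visit probabilities of the experiments. We assume that the true kernel satisfies
$$\rho:=\min_x\max_{\omega\in\Omega(p)}\omega_x>0 .$$
With a generative model, $\rho=1$.

A strategy stops after $\tau$ rounds and returns a policy. It is $\delta$-PAC if, for every kernel in $\Lambda$, it stops with a wrong answer with probability at most $\delta$. Write $\mathrm{KL}_N(p,q)=\sum_xN_x\mathrm{KL}(p_x,q_x)$, with $0\cdot\infty=0$. The usual change of measure [2, 4] gives $\mathbb E_p[\tau]\ge T^\star(p)\,\mathrm{kl}(\delta,1-\delta)$, where kl is the Bernoulli divergence and
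$$T^\star(p)^{-1}=\sup_{\omega\in\Omega(p)}F_p(\omega),\qquad F_p(N)=\inf_{q\in\Lambda:\ \pi^\star(q)\ne\pi^\star(p)}\mathrm{KL}_N(p,q).\tag{1}$$

`FWS` requires the confusing parameters in (1) to form a finite union of convex sets. In an MDP, they are instead described by polynomial inequalities of degree up to $H$. A guarantee stated only as $\delta\to0$ can hide this difficulty, because an exponential computation may be spread over sufficiently many rounds. We therefore ask for more.

**Definition 1.** *A strategy is* efficient with ratio $\alpha$ *if, for every $\delta$, it is $\delta$-PAC, computes round $t$ in time polynomial in $(K,t,L)$, where $L=\log(1/\delta)$, and satisfies*
$$\mathbb E_p[\tau]\le\alpha\,T^\star(p)L+P(K,1/\Delta_{\min},1/\rho)\,(1+L)^{1-\nu}$$
*on every instance, for a fixed polynomial $P$ and a fixed $\nu>0$.*

**Contributions.**

1) We introduce a convex relaxation of (1), with characteristic time $U(p)$. It satisfies $U\le(1+AH^2)T^\star$, and $U\le(1+\eta)T^\star$ up to a term linear in the inverse gaps. If the model includes a known best and a known worst absorbing state (Assumption 1), then $U\le(H+1)T^\star$, and the relaxation is exact on trees (Theorem 1).

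2) We present `RFWS`, which makes at most one Frank-Wolfe (FW) iteration per round and attains $U(p)$ in both sampling models. It is thus efficient with ratio $1+AH^2$ in general, and with ratio $H+1$ under Assumption 1 (Theorem 2).

3) Under Assumption 1 and with a generative model, no strategy is efficient with ratio $c_0H$, for a universal $c_0>0$, unless the randomized Small-Set Expansion Hypothesis fails (Theorem 3). In that setting and under that hypothesis, the price of polynomial time is $\Theta(H)$.

## 2 Related Work

In bandits, the analogue of (1) is attained by Track-and-Stop [2], by game-based algorithms [3], and by `FWS` [1]. Each must compute most confusing parameters. For Gaussian combinatorial semi-bandits, [12] shows that optimality is compatible with polynomial time and a polynomial remainder. Definition 1 is modeled on that guarantee.

Al Marjani and Proutiere [4] derive (1) for discounted MDPs, observe that it is non-convex, and track an explicit upper bound instead. The online case is treated in [5]. These bounds grow at least like $\Delta_{\min}^{-2}$, whereas $T^\star$ may be of order $\Delta_{\min}^{-1}$. Other instance-dependent guarantees appear in [6, 9], and [9] emphasizes the benefit of estimating differences between policies. Allocations based on linearizing the Q-values are studied in [22].

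For Gaussian rewards, near-optimality is known for deterministic MDPs [7]. It is also known, under further conditions, for an algorithm that enumerates policies, and [8] asks for a computationally efficient counterpart. Kone and Jamieson [10] obtain asymptotic optimality guarantees by posterior sampling. Such limit statements do not conflict with Theorem 3, which concerns polynomial remainders. To our knowledge, no earlier efficient strategy for stochastic MDPs has a ratio independent of the number of states and of the gaps.

The non-convex problem arising in policy testing is approached by policy gradients in [11]. Hardness of evaluating a regret lower bound for MDPs is proved in [13].

Two ingredients of our relaxation have antecedents in formal verification. Cubuktepe et al. [14] apply geometric programming to parametric MDPs after relaxing row sums to inequalities. Ashok, Křetínský and Weininger [15] assign unaccounted transition mass to the best or worst outcome. Our contribution here is the comparison with $T^\star$. The smoothing in our FW step follows [16, 17].

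## 3 Preliminaries

### 3.1 A relaxation of the lower bound optimization problem

The next assumption is used only where it is stated.

**Assumption 1.** *Outcomes may also lead to two known absorbing states $\top$ and $\bot$. They have no actions, and pay respectively $1$ and $0$ at every remaining step.*

One may think of a goal and a trap. The true MDP need not reach them, but $\Lambda$ and $T^\star$ are then defined with these outcomes allowed. After step $H$, both are identified with the terminal state. In all cases, $m\le2K+4$ denotes the largest number of outcomes of a pair, and $H\le K$.

A *sub-kernel* $q$ has non-negative rows $q_x$ of total mass at most one. We keep the formula $\mathrm{KL}(p_x,q_x)=\sum_op_x(o)\log\frac{p_x(o)}{q_x(o)}$, which remains non-negative. Fix a deterministic policy $\pi$, and define the collected and the missed rewards by
$$W_q(x)=\sum_{r,s'}q_x(r,s')\big[r+W_q(s')\big],\qquad Y_q(x)=\sum_{r,s'}q_x(r,s')\big[1-r+Y_q(s')\big].$$
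Here $W_q(s')=W_q(s',\pi(s'))$, and likewise for $Y_q$. Both vanish at the terminal state. With $n$ steps remaining, $(W_q,Y_q)$ equals $(n,0)$ at $\top$ and $(0,n)$ at $\bot$.

A *challenger* is a pair $z=(s,a)$ with $a\ne\pi(s)$. If $s\in\mathcal S_h$, set $z^\star=(s,\pi(s))$ and $R_z=H-h+1$. Define
$$\mathcal D_z=\{q\text{ sub-kernel}:\ Y_q(z)+W_q(z^\star)\le R_z\},\qquad G^\pi_p(N)=\min_z\inf_{q\in\mathcal D_z}\mathrm{KL}_N(p,q).$$
Let $\mathcal C_z$ be the set of kernels in $\mathcal D_z$. For a kernel, $W_q$ is the Q-function of $\pi$, and $W_q(z)+Y_q(z)=R_z$. Thus $\mathcal C_z$ consists of the kernels under which $z$ is at least as good as $z^\star$. In $\mathcal D_z$, lost mass counts both in favor of $z$ and against $z^\star$.

*Example 1.* Suppose that $z^\star$ earns a reward only if two successive transitions, of probabilities $q_1$ and $q_2$, succeed. Lowering its value to $c$ means $q_1q_2\le c$. This region is not convex in $q$, but it is a half-plane in $\log q$. After this change of variables, the only obstruction to convexity is the requirement that rows have mass exactly one. $\square$

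**Proposition 1.**

*(i) Every $q\in\Lambda$ with $\pi^\star(q)\ne\pi$ lies in some $\mathcal C_z$. If $\pi=\pi^\star(p)$, then $F_p(N)=\min_z\inf_{q\in\mathcal C_z}\mathrm{KL}_N(p,q)$.*

*(ii) In the variables $\log q_x(o)$, each $\mathcal D_z$ is convex and $\mathrm{KL}_N(p,q)$ is affine. The value $G_p^\pi(N)$ can be computed to accuracy $\xi$ in time polynomial in the input length and $\log(1/\xi)$.*

The proof is in Appendix A. For $p\in\Lambda$, write $G_p=G_p^{\pi^\star(p)}$ and
$$U(p)^{-1}=\sup_{\omega\in\Omega(p)}G_p(\omega).$$
Let $\chi=H$ with a generative model, and $\chi=1/\rho$ online. Call $p$ a *tree* if each state of $\mathcal S_2\cup\dots\cup\mathcal S_H$ is a possible successor of at most one pair under $p$.

**Theorem 1.** *In both sampling models, every $p\in\Lambda$ with $\rho>0$ satisfies $T^\star(p)\le U(p)$, as well as the following.*

*(i) $U(p)\le(1+AH^2)\,T^\star(p)$.*

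*(ii) For every $\eta\in(0,1]$, $\ U(p)\le(1+\eta)T^\star(p)+1400\,\chi H^{3/2}\eta^{-2}\sum_z\Delta_z^{-1}$.*

*(iii) Under Assumption 1, $U(p)\le(H+1)\,T^\star(p)$, and $U(p)=T^\star(p)$ if $p$ is a tree.*

The proof, in Appendix B, repairs a relaxed alternative. The mass lost along a trajectory is bounded by the divergence between trajectory laws. It can be put back, and its effect reproduced by modifying only the rows $z$ and $z^\star$. This repair is paid for by extending each sample into a rollout of the optimal policy.

Part (ii) shows that the relaxation is tight on non-degenerate instances with small gaps. Let $z$ have the smallest gap, and suppose that $v=r+V^\star(s')$ has variance $\sigma^2\ge2H\Delta_{\min}$ under $p_z$. Multiplying $p_z$ by $1+\Delta_{\min}(v-p_zv)/\sigma^2$ gives an element of $\mathcal C_z$ at divergence at most $\Delta_{\min}^2/\sigma^2$. Hence $T^\star\ge\sigma^2/\Delta_{\min}^2$, and $U/T^\star\to1$ as $\Delta_{\min}\to0$ with $K,\rho,\sigma$ fixed.

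### 3.2 Stopping and decision rules

After $t$ rounds, let $N(t)$ be the vector of visit counts. Let $\hat p$ be the empirical kernel, with uniform rows at unvisited pairs, and let $\hat\pi$ be an optimal policy of $\hat p$. Using Proposition 1, compute a number $Z$ with
$$G^{\hat\pi}_{\hat p}(N(t))-1\le Z\le G^{\hat\pi}_{\hat p}(N(t)).$$
We stop and return $\hat\pi$ if
$$Z\ge\beta(t,\delta):=\log(1/\delta)+Km\log(t+1).\tag{2}$$
This is a standard mixture threshold, see e.g. [21].

## 4 The RFWS Algorithm and its Sample Complexity

### 4.1 Applying Frank-Wolfe to the relaxed problem

Rounds are grouped into blocks $j=2,3,\dots$, and $(\hat p,\hat\pi)$ is frozen within a block. Let $M_j=\log(3Hmj)$. Let $\mathcal D^j_z$ be the set of elements of $\mathcal D_z$ whose entries are all at least $e^{-M_j}$. With $\pi=\hat\pi$, define
$$\mathcal G_j=\operatorname{conv}\Big\{g\in[0,M_j+1]^{\mathcal X}:\ \exists z,\ \exists q\in\mathcal D_z^j,\ \forall x,\ g_x\ge\mathrm{KL}(\hat p_x,q_x)\Big\}.$$
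We replace the non-smooth function $G^{\hat\pi}_{\hat p}$ by
$$\Phi_j(n)=\min_{g\in\mathcal G_j}\ \langle n,g\rangle+\tfrac j2\|g\|_2^2 .$$
Its gradient is the Euclidean projection of $-n/j$ onto $\mathcal G_j$, and is therefore $(1/j)$-Lipschitz.

An FW iteration maximizes $\langle v,\nabla\Phi_j(n)\rangle$ over $v\in\Omega(\hat p)$. With a generative model, this selects the largest coordinate. Online, it is a dynamic program whose rewards are the coordinates of the gradient. In both cases a maximizing vertex is an experiment, so no tracking rule is needed.

### 4.2 Algorithm

---

**Algorithm 1:** `RFWS`

**Input:** confidence level $\delta$.

**For** $j=2,3,\dots$, with $(\hat p,\hat\pi)$ computed at the start of the block:

1. *Forced exploration.* For each $x$, run $j$ times an experiment that maximizes the probability of visiting $x$ under $\hat p$.
2. *FW updates.* Set $n\leftarrow0$, and repeat $j^2$ times:
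   - compute $g$ with $\|g-\nabla\Phi_j(n)\|_2\le1/j$;
   - run an experiment whose visit vector $v\in\Omega(\hat p)$ maximizes $\langle v,g\rangle$;
   - set $n\leftarrow n+v$.
3. Update $(\hat p,\hat\pi)$. If (2) holds, **output** $\hat\pi$.

---

### 4.3 Sample complexity

**Theorem 2.** *In both sampling models, `RFWS` is $\delta$-PAC and computes each round in polynomial time. There is a universal polynomial $P$ such that, for all $\delta\in(0,1)$ and all $p\in\Lambda$ with $\rho>0$,*
$$\mathbb E_p[\tau]\le U(p)L+P(K,1/\Delta_{\min},1/\rho)\,(1+L)^{3/4}.$$
*In particular, `RFWS` is efficient with ratio $1+AH^2$, and with ratio $H+1$ under Assumption 1.*

The remainder does not involve the smallest positive transition probability. The proof is in Appendix C. Forced exploration makes $\hat p$ accurate to order $1/j$ in block $j$. The FW rounds of that block then add about $j^2/U(p)$ to the stopping statistic, with an error of order $j$ up to logarithms.

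## 5 The Price of Polynomial Time

Consider a graph on $V$ with symmetric weights $w(i,v)\ge0$ summing to one. Write $\mu(i)=\sum_vw(i,v)>0$ and $e(S)=\sum_{i,v\in S}w(i,v)$. The *expansion* of $S$ is $1-e(S)/\mu(S)$.

**Assumption 2** (randomized Small-Set Expansion Hypothesis). *For every $\eta>0$, there is $u>0$ such that no randomized polynomial-time algorithm distinguishes regular graphs having a set of measure $u$ and expansion at most $\eta$ from those in which all sets of measure $u$ have expansion at least $1-\eta$.*

This follows from the hypothesis of Raghavendra and Steurer [18] together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Theorem 3.** *Suppose that Assumption 2 holds, and fix $H\ge8$. For MDPs of horizon $H$ satisfying Assumption 1, with a generative model, no strategy is efficient with ratio $c_0H$, where $c_0=2^{-22}$. This holds even if the polynomials in Definition 1 depend arbitrarily on $H$.*

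The proof is in Appendix D. The hard instances have one state with $H+1$ actions, and a single action everywhere else. All actions lead, with the same probabilities, through one step of a random walk and then into long corridors. Changing the corridors affects all actions equally, so they seem irrelevant.

If the graph has a small cluster, however, an alternative can damage the corridors of that cluster and let a suboptimal action avoid it. An optimal learner explores the corridors thoroughly when the graph splits into such clusters, and saves a factor of order $H$ when small sets expand. An efficient learner cannot tell which case she faces.

## 6 Conclusion

Frank-Wolfe sampling extends to finite-horizon MDPs once confusing models are allowed to lose probability mass. The loss is independent of the number of states and of the gaps. With a goal and a trap it is at most $H+1$, and with a generative model this order is optimal under Assumption 2.

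Several questions remain. Theorem 3 does not cover the online model, or MDPs with at least two actions in every state. We do not know the optimal ratio without Assumption 1, and we have not treated discounted MDPs or approximately optimal policies. Our running-time bound uses general convex optimization, and we make no claim about practical speed.

## References

[1] P.-A. Wang, R.-C. Tzeng, A. Proutiere. Fast pure exploration via Frank-Wolfe. NeurIPS, 2021.

[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[3] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[4] A. Al Marjani, A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. ICML, 2021.

[5] A. Al Marjani, A. Garivier, A. Proutiere. Navigating to the best policy in Markov decision processes. NeurIPS, 2021.

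[6] A. Wagenmaker, M. Simchowitz, K. Jamieson. Beyond no regret: instance-dependent PAC reinforcement learning. COLT, 2022.

[7] A. Tirinzoni, A. Al Marjani, E. Kaufmann. Near instance-optimal PAC reinforcement learning for deterministic MDPs. NeurIPS, 2022.

[8] A. Al Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. Preprint, 2023.

[9] A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. NeurIPS, 2024.

[10] C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.

[11] K. Ariu, P.-A. Wang, A. Proutiere, K. Abe. Policy testing in Markov decision processes. Preprint, 2025.

[12] R.-C. Tzeng, P.-A. Wang, A. Proutiere, C.-J. Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. NeurIPS, 2023.

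[13] V. Boone, O.-A. Maillard. The regret lower bound for communicating Markov decision processes. Preprint, 2025.

[14] M. Cubuktepe et al. Sequential convex programming for the efficient verification of parametric MDPs. TACAS, 2017.

[15] P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV, 2019.

[16] Y. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 2005.

[17] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. Preprint, 2013.

[18] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC, 2010.

[19] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC, 2012.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] A. Jonsson et al. Planning in Markov decision processes with gap-dependent sample complexity. NeurIPS, 2020.

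[22] Y. Zhu, J. Dong, H. Lam. Uncertainty quantification and exploration for reinforcement learning. Operations Research, 2024.

## A Convexity and Continuity of the Relaxation

**Lemma 1.** *For $j\ge2$ and $q\in\mathcal D_z$, there is $q'\in\mathcal D_z^j$ with $q'\ge e^{-4H/j}q$ entrywise.*

*Proof.* Let $\tilde q=(1-1/j)q+q^{\rm unif}/j$, where $q^{\rm unif}$ has uniform rows. A trajectory uses the uniform component with probability at most $H/j$. Hence $Y_{\tilde q}(z)+W_{\tilde q}(z^\star)\le R_z(1+2H/j)$.

The functions $W$ and $Y$ are polynomials with non-negative coefficients and no constant term. So $q'=\tilde q/(1+2H/j)$ belongs to $\mathcal D_z$. Its entries are at least $1/(m(j+2H))\ge e^{-M_j}$, and $(1-1/j)/(1+2H/j)\ge e^{-4H/j}$. $\square$

Passing from $q$ to $q'$ thus increases each row divergence by at most $4H/j$. On $\mathcal D_z^j$, all row divergences lie in $[0,M_j]$.

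**Proof of Proposition 1.** (i) If a kernel $q$ lies in no $\mathcal C_z$, backward induction shows that $\pi$ is its unique optimal policy. This proves the first claim and one inequality in the second.

Conversely, take $q\in\mathcal C_z$ and any successor $s'$. Mix rows $z$ and $z^\star$, with a small weight $\xi$, with the point masses at $(1,s')$ and $(0,s')$ respectively. Then $z$ is strictly better than $z^\star$.

Next, mix all rows with another kernel, with a weight small enough to preserve this strict inequality. That kernel can be chosen so that the result lies in $\Lambda$, because the complement of $\Lambda$ is contained in the zero sets of finitely many non-zero polynomials. The result is feasible in (1). Mixing with weight $\xi$ increases a divergence by at most $-\log(1-\xi)$, so letting both weights vanish gives the other inequality.

(ii) In logarithmic variables, the row sums and $Y_q(z)+W_q(z^\star)$ are sums of exponentials of linear forms, hence convex. The objective is clearly affine.

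We use the following fact [20, Chapter 4]. For a convex body with known inner and outer balls, either a weak membership oracle or a weak linear optimization oracle suffices to minimize a convex function to accuracy $\xi$, in time polynomial in the input length and $\log(1/\xi)$.

Membership in $\mathcal D^j_z$ is checked by backward recursion. In logarithmic variables, this set lies in the cube with sides $[-M_j,0]$. It contains the cube with sides $[-M_j,-\log(2m)]$, since rows of mass at most $1/2$ satisfy the constraint. We can therefore minimize $\mathrm{KL}_N(p,\cdot)$ over each $\mathcal D_z^j$. Lemma 1, with $j\ge8H\|N\|_1/\xi$, completes the proof. $\square$

The same programs provide linear optimization over $\mathcal G_j$, which contains the cube $[M_j,M_j+1]^{\mathcal X}$. By the fact above and strong convexity, $\nabla\Phi_j$ can be computed to accuracy $1/j$ in polynomial time.

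**Lemma 2.** *Let the kernels $p,p'$ differ entrywise by at most $\epsilon\le1/4$. For all $\pi$, $j\ge2$ and $N,N'\ge0$,*
$$G^\pi_{p'}(N')\ge G^\pi_p(N)-M_j\|N-N'\|_1-\|N'\|_1\Big(\frac{4H}j+m\epsilon\big(M_j+\log\tfrac1\epsilon\big)\Big).$$

*Proof.* For $q\in\mathcal D_z$, take $q'$ from Lemma 1, so that $G_p^\pi(N)\le\mathrm{KL}_N(p,q')$. Replacing $N$ by $N'$ changes the right side by at most $M_j\|N-N'\|_1$.

Since $|a\log a-b\log b|\le\epsilon\log(1/\epsilon)$ for $a,b\in[0,1]$ with $|a-b|\le\epsilon$, replacing $p$ by $p'$ changes each row divergence by at most $m\epsilon(M_j+\log(1/\epsilon))$. Finally, replace $q'$ by $q$, at a cost of $4H/j$ per row, and take the infimum. $\square$

## B Proof of Theorem 1

Let $\pi=\pi^\star(p)$. Proposition 1 gives $G_p\le F_p$, hence $T^\star\le U$. Define
$$\mathrm{cost}(N)=\inf\{t:\ N\le t\omega\text{ for some }\omega\in\Omega(p)\}.$$
This function is homogeneous and subadditive. Since $F_p$ and $G_p$ are homogeneous and non-decreasing,
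$$T^\star=\inf\{\mathrm{cost}(N):F_p(N)\ge1\},\qquad U=\inf\{\mathrm{cost}(N):G_p(N)\ge1\}.$$

### B.1 Rollouts and lost mass

Let $d_x(y)$ be the probability, under $p$, that a trajectory starting with the pair $x$ and then following $\pi$ visits $y$. In particular, $d_x(x)=1$. Write $N_s=\sum_aN_{(s,a)}$.

**Lemma 3.** *We have $\mathrm{cost}(d_x)\le\chi$. If $n\ge0$ and $n_s\le N_s$ for all $s$, then $\mathrm{cost}(\sum_xn_xd_x)\le H\,\mathrm{cost}(N)$.*

*Proof.* With a generative model, the cost is the $\ell_1$ norm and $\|d_x\|_1\le H$.

Online, the first claim follows by reaching $x$ with probability at least $\rho$ and then following $\pi$. For the second, let $N\le t\omega$ and fix $h$. Before step $h$, follow a mixture of policies realizing $\omega$. At step $h$, play $a$ in $s$ with probability at least $n_{(s,a)}/N_s$ whenever $N_s>0$. Then follow $\pi$. The resulting visit vector, multiplied by $t$, dominates $\sum_{x\text{ at step }h}n_xd_x$. Sum over $h$. $\square$

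For a sub-kernel $q$, let $1-\ell_q(x)$ be the total $q$-mass of complete trajectories starting from $x$ and following $\pi$. Set
$$I_q(x)=\sum_yd_x(y)\mathrm{KL}(p_y,q_y).$$
By the chain rule, $I_q(x)$ is the divergence between the two trajectory measures. Jensen's inequality gives
$$I_q(x)\ge-\log(1-\ell_q(x))\ge\ell_q(x).\tag{3}$$

A *completion* of $q$ is a kernel $q^\circ\ge q$. Completing never increases a divergence.

**Lemma 4.** *Let $q^\circ$ complete $q$, and let $x\in\{z,z^\star\}$. Both $W_{q^\circ}(x)-W_q(x)$ and $Y_{q^\circ}(x)-Y_q(x)$ are at most $R_z\ell_q(x)$. Suppose that, in every row, a fraction $\theta$ of the added mass goes to $(1,\top)$ and the rest to $(0,\bot)$. Then the two bounds improve to $\theta R_z\ell_q(x)$ and $(1-\theta)R_z\ell_q(x)$ respectively.*

*Proof.* Run $q^\circ$ from $x$, and mark the first step that uses added mass. A mark occurs with probability $\ell_q(x)$. The quantities $W_q(x)$ and $Y_q(x)$ count the rewards collected and missed before the mark, or along the whole trajectory if there is none. At most $R_z$ steps remain from the mark onward. In the special case, all their rewards are collected with probability $\theta$, and otherwise all are missed. $\square$

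Below, $q$ is an arbitrary element of some $\mathcal D_z$. We write $\ell=\ell_q(z)$, $\ell^\star=\ell_q(z^\star)$ and $I=I_q(z)+I_q(z^\star)$. For a kernel $q'$, let $\Gamma(q')=W_{q'}(z^\star)-W_{q'}(z)$, so that $q'\in\mathcal C_z$ if and only if $\Gamma(q')\le0$. By Lemma 4 and (3), every completion of $q$ satisfies
$$\Gamma(q^\circ)=Y_{q^\circ}(z)+W_{q^\circ}(z^\star)-R_z\le H(\ell+\ell^\star)\le HI.\tag{4}$$
Changing rows $z$ and $z^\star$ does not affect values at later steps. We denote the point mass at an outcome $o$ by $[o]$.

### B.2 Proof of (i)

Take any completion $q^\circ$ and any successor $s'$, and let $b=H(\ell+\ell^\star)$. Let $q'$ agree with $q^\circ$ except for
$$q'_z=\frac{q^\circ_z+b\,[(1,s')]}{1+b},\qquad q'_{z^\star}=\frac{q^\circ_{z^\star}+b\,[(0,s')]}{1+b}.$$
Then $\Gamma(q')=(\Gamma(q^\circ)-b)/(1+b)\le0$. Each of the two divergences grows by at most $\log(1+b)\le HI$. With $z=(s,a)$, we obtain
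$$F_p(N)\le\mathrm{KL}_N(p,q)+HN_sI\le\mathrm{KL}_{N'}(p,q),$$
where $N'=N+AH\sum_xn_xd_x$ and $n_{(s,a)}=N_s/A$ for every pair. Thus $G_p(N')\ge F_p(N)$, and Lemma 3 gives $\mathrm{cost}(N')\le(1+AH^2)\,\mathrm{cost}(N)$. $\square$

### B.3 Proof of (ii)

For distributions $P,Q$, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$. Recall that $\sum(\sqrt Q-\sqrt P)^2\le D:=\mathrm{KL}(P,Q)$. By Cauchy-Schwarz,
$$|Qf-Pf|\le2\sqrt{D\,Pf^2}+D\|f\|_\infty,\qquad\text{and}\qquad Pf-Qf\le2\sqrt{D\,Pf^2}\ \text{ if }f\ge0.\tag{5}$$
Let $v(r,s')=r+W_p(s')\in[0,H]$.

**Lemma 5.** *For every kernel $q'$ and pair $x$,*
$$\Big|W_{q'}(x)-W_p(x)-\sum_yd_x(y)(q'_y-p_y)v\Big|\le3H^{3/2}I_{q'}(x).$$

*Proof.* Unrolling the Bellman equations shows that the expression inside the absolute value equals $\sum_yd_x(y)(q'_y-p_y)f$, where $f(r,s')=W_{q'}(s')-W_p(s')$.

We have $|f|\le H$. Pinsker's inequality gives $f(r,s')^2\le H^2I_{q'}(s',\pi(s'))/2$, and $f$ vanishes at states without actions. Summing over at most $H$ steps,
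$$\sum_yd_x(y)\,p_yf^2\le H^3I_{q'}(x)/2.$$
By (5) and Cauchy-Schwarz, the error is at most $(\sqrt2H^{3/2}+H)I_{q'}(x)$. $\square$

**Lemma 6.** *For distributions $P,Q$ and $0<\eta\le1/10$, there is a distribution $Q'$ such that, with $D=\mathrm{KL}(P,Q)$,*
$$\mathrm{KL}(P,Q')\le(1+10\eta)D,\qquad\|Q'-P-(1+\eta)(Q-P)\|_1\le10D/\eta.$$

*Proof.* Write $D$ as the sum of the non-negative terms $Q-P-P\log(Q/P)$. For $a>-1$, we have $a-\log(1+a)\ge a^2/(2+2|a|)$. For $|a|<1$, we have $a-\log(1+a)\le a^2/(2-2|a|)$.

Let $E=\{P>0,\ |Q/P-1|\le\eta\}$. Set $a=Q/P-1$ on $E$, and $a=0$ elsewhere. The first inequality gives
$$Pa^2\le2(1+\eta)D,\qquad|Pa|\le\sum_{E^c}|Q-P|\le4D/\eta.$$
Take $Q'=P\cdot(1+b)$, where $b=(1+\eta)(a-Pa)$. Then $Pb=0$ and $|b|\le3\eta$, so
$$\mathrm{KL}(P,Q')\le\frac{(1+\eta)^3}{1-3\eta}D\le(1+10\eta)D.$$
The $\ell_1$ error is at most $(1+\eta)\big(|Pa|+\sum_{E^c}|Q-P|\big)\le10D/\eta$. $\square$

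Now let $\eta\le1/10$ and $F_p(N)\ge1$. Set
$$N'=(1+10\eta)N+\sum_z\frac{7H^{3/2}}{\eta^2\Delta_z}(d_z+d_{z^\star}).$$
Suppose that some $q\in\mathcal D_z$ has $\mathrm{KL}_{N'}(p,q)<1$. Then $I\le\eta^2\Delta_z/(7H^{3/2})$. Complete $q$ to $q^\circ$, and apply Lemma 6 to each $(p_y,q_y^\circ)$ to obtain a kernel $q'$. Then $\mathrm{KL}_N(p,q')<1$, and $I_{q'}(z)+I_{q'}(z^\star)\le2I$.

Define $\lambda(q')=\sum_y(d_z-d_{z^\star})(y)\,(q'_y-p_y)v$, and likewise $\lambda(q^\circ)$. By (4), Lemma 5 and Lemma 6,
$$\lambda(q^\circ)\ge\Delta_z-4H^{3/2}I,\qquad\lambda(q')\ge(1+\eta)\lambda(q^\circ)-5HI/\eta.$$
The second bound uses that the error in Lemma 6 has total mass zero. Applying Lemma 5 again,
$$\Gamma(q')\le\Delta_z-\lambda(q')+6H^{3/2}I\le-\eta\Delta_z+7H^{3/2}I/\eta\le0.$$
This contradicts $F_p(N)\ge1$. Hence $G_p(N')\ge1$, and Lemma 3 yields
$$U\le(1+10\eta)T^\star+14\chi H^{3/2}\eta^{-2}\sum_z\Delta_z^{-1}.$$
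Replacing $\eta$ by $\eta/10$ gives the claim. $\square$

### B.4 Proof of (iii)

Let $\theta=W_q(z^\star)/R_z$, so that $Y_q(z)\le(1-\theta)R_z$. The completion of Lemma 4 with this $\theta$ satisfies
$$W_{q^\circ}(z^\star)\le\theta R_z(1+\ell^\star),\qquad Y_{q^\circ}(z)\le(1-\theta)R_z(1+\ell).$$
Let $q'$ agree with $q^\circ$ except for
$$q'_z=\frac{q^\circ_z+\ell\,[(1,\top)]}{1+\ell},\qquad q'_{z^\star}=\frac{q^\circ_{z^\star}+\ell^\star[(0,\bot)]}{1+\ell^\star}.$$
This divides $Y(z)$ by $1+\ell$ and $W(z^\star)$ by $1+\ell^\star$, so $q'\in\mathcal C_z$. By (3),
$$F_p(N)\le\mathrm{KL}_N(p,q)+N_z\ell+N_{z^\star}\ell^\star\le\mathrm{KL}_{N'}(p,q),\qquad N'=N+\sum_xN_xd_x.$$
Thus $G_p(N')\ge F_p(N)$, and Lemma 3 gives $U\le(H+1)T^\star$.

Suppose now that $p$ is a tree, so that $d_z$ and $d_{z^\star}$ have disjoint supports. Delete the entries of $q$ outside the support of $p$. This preserves the divergences and membership in $\mathcal D_z$. Complete the rows in the support of $d_z$ with $(1,\top)$, and all other rows with $(0,\bot)$. Neither $Y(z)$ nor $W(z^\star)$ changes, so the result lies in $\mathcal C_z$. Hence $G_p=F_p$. $\square$

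### B.5 A crude bound on U

We will also need
$$1\le U(p)\le8KH^2/(\rho\Delta_{\min}^2).\tag{6}$$
Halving rows $z$ and $z^\star$ of $p$ gives an element of $\mathcal D_z$. So $G_p\le\log2$ on $\Omega(p)$, which proves the first inequality.

For $q\in\mathcal D_z$, (4) and Pinsker's inequality give $\Delta_z\le HI+H\sqrt I$. Since $\Delta_z\le H$, it follows that $2\sum_x\mathrm{KL}(p_x,q_x)\ge I\ge\Delta_z^2/(4H^2)$. Some $\omega\in\Omega(p)$ has all coordinates at least $\rho/K$, which proves the second inequality.

## C Proof of Theorem 2

The running time follows from Appendix A and dynamic programming.

### C.1 Correctness

Put independent uniform Dirichlet priors on the rows. The ratio of the marginal likelihood to the likelihood under $p$ is a non-negative supermartingale. For a row observed $n$ times, the marginal likelihood is at least the maximum likelihood divided by $\binom{n+m-1}{m-1}\le(n+1)^m$. By Ville's inequality, with probability at least $1-\delta$,
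$$\mathrm{KL}_{N(t)}(\hat p,p)<\beta(t,\delta)\quad\text{for all }t.$$
If $\hat\pi\ne\pi^\star(p)$, Proposition 1(i) gives $Z\le\mathrm{KL}_{N(t)}(\hat p,p)$. So `RFWS` is $\delta$-PAC.

### C.2 Convergence of the FW updates

**Lemma 7.** *Let $\hat G=G^{\hat\pi}_{\hat p}$ and $\hat G^\star=\sup_{\Omega(\hat p)}\hat G$ during block $j$. After the FW updates,*
$$\hat G(n)\ge j^2\hat G^\star-7H^2j-\tfrac12K(M_j+1)^2j.$$

*Proof.* For $n\ge0$, Lemma 1 gives
$$\hat G(n)\le\min_{g\in\mathcal G_j}\langle n,g\rangle\le\hat G(n)+4H\|n\|_1/j.\tag{7}$$
Since $\nabla\Phi_j(n)\in\mathcal G_j$, its largest inner product with an element of $\Omega(\hat p)$ is at least $\hat G^\star$. These elements satisfy $\|v\|_2^2\le\|v\|_1\le H$. By smoothness, the selected vertex satisfies
$$\Phi_j(n+v)\ge\Phi_j(n)+\hat G^\star-\frac{2\sqrt H}j-\frac H{2j}\ge\Phi_j(n)+\hat G^\star-\frac{3H}j.$$
Sum over the $j^2$ iterations, and use $\Phi_j(0)\ge0$. At the final $n$, (7) gives $\Phi_j(n)\le\hat G(n)+4H^2j+\frac12K(M_j+1)^2j$. $\square$

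### C.3 Expected sample complexity

Let $t_J=\sum_{j=2}^J(Kj+j^2)$ be the last round of block $J$. Consider the process that never stops, and fix $J\ge2$. In this subsection, $\tilde O$ hides a universal polynomial in $K$, $1/\Delta_{\min}$, $1/\rho$ and $\log J$.

Set $a^2=4\log(2KmJ)$. Let $\mathcal E_J$ be the event that the following hold through block $J$.

- After $n$ visits to a pair, each entry of its empirical row has error at most $a/\sqrt n$.
- For each $x$ and $j$, the number of visits to $x$ in the $j$ forced rounds aimed at $x$ is within $a\sqrt j$ of its conditional mean at the start of the block. The number of visits in the FW rounds is within $aj$ of its conditional mean.

The experiments of a block are determined when it starts. Hoeffding's inequality and a union bound over at most $4K^2mJ^3$ events therefore give $\mathbb P_p(\mathcal E_J^c)\le J^{-5}$. Assume that $\mathcal E_J$ holds.

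**Step 1. Every pair is explored.** An entrywise error $\epsilon$ in the rows before step $h$ changes any visit probability at step $h$ by at most $Hm\epsilon$. Let $j_1=\lceil64a^2H^2m^2/\rho^3\rceil$. We claim that each pair at step $h$ is visited at least $\rho j/4$ times in every block $j$ with $j_1+h-1\le j\le J$.

By induction on $h$, the earlier rows have error at most $2a/\sqrt{\rho j_1}\le\rho/(4Hm)$. The forced experiment aimed at the pair thus reaches it with probability at least $\rho/2$. This yields at least $\rho j/2-a\sqrt j\ge\rho j/4$ visits, as claimed.

Consequently, for $2(j_1+H)\le j\le J+1$, every pair has been visited at least $\rho j^2/24$ times before block $j$. The entrywise error is then at most $\epsilon_j=5a/(j\sqrt\rho)$.

Such an error changes the Q-values of a policy by at most $H^2m\epsilon_j$. Hence there is $j_2=\tilde O(1)$, with $j_2\ge2(j_1+H)$, such that $\epsilon_j\le1/4$ and $\hat\pi=\pi^\star(p)$ for $j_2\le j\le J+1$.

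**Step 2. Each block makes progress.** Let $j_2\le j\le J$. The visit vectors of a mixture of experiments under $p$ and $\hat p$ differ by $\tilde O(1/j)$ in $\ell_1$. Lemma 2 thus gives $\hat G^\star\ge1/U-\tilde O(1/j)$.

The counts $N^{(j)}$ observed in the FW rounds satisfy $\|N^{(j)}-n\|_1=\tilde O(j)$. By Lemmas 2 and 7,
$$G_p(N^{(j)})\ge j^2/U-\tilde O(j).$$

**Step 3. Stopping.** As an infimum of non-negative linear functions, $G_p$ is superadditive and non-decreasing. Sum over blocks, use $U\ge1$, and apply Lemma 2 once more. At the end of block $J$,
$$Z\ge t_J/U-\tilde O(J^2).$$
This also holds when $J<j_2$, since $Z\ge-1$. Note that $t_J\ge J^3/3$. By (6), there is therefore a polynomial $P_1$ in $(K,1/\Delta_{\min},1/\rho)$ such that $\tau\le t_J$ on $\mathcal E_J$ whenever
$$t_J\ge UL+P_1t_J^{3/4}.$$
This condition holds as soon as
$$t_J\ge t^\star:=UL+P_1\big(2UL+(2P_1)^4\big)^{3/4}.$$
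To see this, treat separately the cases where $t_J$ is above or below $2UL+(2P_1)^4$.

Let $J_0$ be the first block with $t_{J_0}\ge t^\star$. Then $t_{J_0}\le t^\star+O(K(1+t^\star)^{2/3})$, and
$$\mathbb E_p[\tau]\le t_{J_0}+\sum_{J\ge J_0}(t_{J+1}-t_J)J^{-5}\le t_{J_0}+O(K).$$
Together with (6), this is the stated bound. The ratios follow from Theorem 1. $\square$

## D Proof of Theorem 3

### D.1 The hard graph problem

We use the following theorem of Raghavendra, Steurer and Tulsiani [19]. For every integer $k$ and all $\varepsilon,\gamma>0$, it is as hard as Small-Set Expansion to distinguish between two cases.

- $V$ has a partition into $k$ sets of measure $1/k$, each with expansion at most $\varepsilon+o(\varepsilon)$.
- Every $S$ satisfies $e(S)\le\Psi_{1-\varepsilon/2}(\mu(S))+\gamma$.

Here $\Psi_\varrho(u)$ is the probability that two $\varrho$-correlated standard Gaussians both lie below their $u$-quantile. Hypercontractivity gives $\Psi_\varrho(u)\le u^{2/(1+\varrho)}$.

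Fix a small $\varepsilon$, and let $\kappa=2^{-26}/H$. Take $k\ge8H$ large enough, depending only on $H$, and $\gamma=\kappa/(2k)$. Under Assumption 2, no randomized polynomial-time algorithm distinguishes the following graphs.

- *Clustered:* there is a partition $S_1,\dots,S_k$ with $\mu(S_j)=1/k$ and $e(S_j)\ge1/(2k)$.
- *Expanding:* $e(S)\le\kappa/k$ whenever $\mu(S)\le2H^2/(\kappa k)$.

### D.2 The MDP

The state $s_1$ has pairs $z_0,z_1,\dots,z_H$. The other states have one action each, and we identify them with their pairs. They are a state $c$ at step 2, and states $(h,v)$ for $2\le h\le H$ and $v\in V$. Let $b=1/(16k)$.

- From $z_0$, move to $\top$ with probability $1/2$, and to $(2,i)$ with probability $\mu(i)/2$.
- From $z_l$ with $l\ge1$, move to $c$ with probability $1/2$, and to $(2,i)$ with probability $\mu(i)/2$.
- From $c$, move to $\bot$ with probability $b$, and otherwise to $\top$.
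- From $(2,i)$, move to $(3,v)$ with probability $w(i,v)/\mu(i)$.
- From $(h,v)$ with $h\ge3$, move to $(h+1,v)$, or terminate if $h=H$.

The move from $c$ to $\bot$ pays $0$, and all other listed moves pay $1$. Thus $z_0$ is optimal, and every gap equals $\Delta=(H-1)/(32k)$.

**Lemma 8.** *If the graph is clustered, then $T^\star(p)\ge kH/4$.*

*Proof.* Fix $\omega$ in the simplex, and choose $l\ge1$ with $\omega_{z_l}\le1/H$. There are at least $H/4$ steps $h$ with $3\le h\le\lfloor H/2\rfloor+1$. For one of them and some $j$,
$$\sum_{v\in S_j}\omega_{(h,v)}\le\frac4{kH}.$$
Define $q$ by two changes. In each row $(h,v)$ with $v\in S_j$, move half of the mass to $(0,\bot)$. In row $z_l$, move to $(1,\top)$ half of the mass of each $(2,i)$ with $i\in S_j$. Then
$$\mathrm{KL}_\omega(p,q)\le\Big(\frac4{kH}+\frac1{2kH}\Big)\log2\le\frac4{kH}.$$
Each modified corridor misses $u=(H-h+1)/2\ge H/4$ rewards in expectation. Therefore $Y_q(z_0)=u/(2k)$, while
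$$Y_q(z_l)=\Delta+\frac u{2k}-\frac{u\,e(S_j)}4\le Y_q(z_0)+\Delta-\frac H{32k}<Y_q(z_0).$$
So $q\in\mathcal C_{z_l}$, and $F_p(\omega)\le4/(kH)$. $\square$

**Lemma 9.** *If the graph is expanding, then $T^\star(p)\le2^{14}k$.*

*Proof.* Let $\zeta=2^{-12}/k$. For $l\ge1$ and $h\ge3$, set
$$N_{z_0}=N_c=\frac1\zeta,\qquad N_{(2,i)}=\frac{\mu(i)}\zeta,\qquad N_{z_l}=\frac kH,\qquad N_{(h,v)}=\frac{k\mu(v)}H.$$
Then $\|N\|_1\le2^{14}k$. Let $q$ be any kernel with $\mathrm{KL}_N(p,q)<1$, and write $D_x=\mathrm{KL}(p_x,q_x)$ and $y=Y_q/H\in[0,1]$. It suffices to show that $y(z_l)>y(z_0)$ for every $l\ge1$.

**Step 1. The corridors.** Let $\varphi(v)=y(3,v)$. Missing a reward in a corridor requires an outcome different from the true deterministic one. Hence $\varphi(v)\le\sum_{h\ge3}D_{(h,v)}$, and $\mu\varphi\le H/k$.

Let $\bar\varphi(i)=\sum_vw(i,v)\varphi(v)/\mu(i)$ and $\psi=\max(\varphi,\bar\varphi)$. Then $\mu\psi\le2H/k$, so the set $S=\{\psi>\kappa/H\}$ has measure at most $2H^2/(\kappa k)$. By expansion,
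$$\mu\bar\varphi^2\le\sum_{i,v}w(i,v)\psi(i)\psi(v)\le e(S)+\frac{2\kappa}H\,\mu\psi\le\frac{5\kappa}k.$$

**Step 2. The random-walk rows.** For $0\le f\le1$, (5) implies
$$Qf\le2Pf+2\mathrm{KL}(P,Q).\tag{8}$$
Take $f(r,s')=(1-r)/H+y(s')$, so that $y(x)=q_xf$. Then (8) gives $y(2,i)\le2\bar\varphi(i)+2D_{(2,i)}$.

On the outcomes of step 1, write $f=f_1+f_2$. Here $f_1(1,(2,i))=\min\{y(2,i),2\bar\varphi(i)\}$, and $f_1$ vanishes elsewhere. Both functions take values in $[0,1]$. The mean $\bar f_1=p_{z_l}f_1$ is the same for all $l\ge0$, and
$$p_{z_l}f_1^2\le10\kappa/k,\qquad p_{z_0}f_2\le\zeta.$$

**Step 3. The first state.** We have $D_{z_0}\le\zeta\le H/k$ and $D_{z_l}\le H/k$. Also,
$$2\sqrt{(H/k)(10\kappa/k)}=\sqrt{10}\,\zeta\le4\zeta.$$
Applying (5) to $f_1$ and (8) to $f_2$,
$$y(z_0)\le(\bar f_1+5\zeta)+4\zeta=\bar f_1+9\zeta.$$

For $l\ge1$, Pinsker's inequality and $k\ge8H$ give $q_{z_l}(1,c)\ge1/4$. By (5), $q_c(0,\bot)\ge b-2\sqrt{b\zeta}\ge b/2$, so $y(c)\ge b/4$. Hence $q_{z_l}f_2\ge b/16=16\zeta$. The one-sided bound in (5) now yields
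$$y(z_l)\ge\bar f_1-4\zeta+16\zeta>y(z_0).\qquad\square$$

### D.3 The reduction

Suppose that a strategy is efficient with ratio $\alpha=2^{-22}H$. The lower bound associated with (1) forces $\alpha\ge1$.

Given a graph, build the MDP above. Its size is polynomial, and its gap depends only on $H$. We can therefore choose a polynomially bounded $L\ge20$ for which the remainder in Definition 1 is at most $kL$. Simulate the strategy for $t=\lfloor kHL/32\rfloor$ rounds, which takes polynomial time.

If the graph is expanding, Lemma 9 gives $\mathbb E_p[\tau]\le2^{15}\alpha kL=kHL/128$. By Markov's inequality, $\mathbb P_p(\tau\le t)\ge3/4$.

If the graph is clustered, we claim that $\mathbb P_p(\tau\le t)<1/3$. Otherwise, the event of returning $\pi^\star(p)$ by round $t$ has probability at least $1/4$ under $p$. It has probability at most $\delta$ under every alternative in (1). The chain rule and data processing, applied to the first $\min(\tau,t)$ rounds, then give
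$$t/T^\star(p)\ge\mathrm{kl}(1/4,\delta)\ge L/4-\log2\ge L/5.$$
By Lemma 8, $t\ge kHL/20$, which is a contradiction.

Observing whether the simulation stops thus distinguishes clustered from expanding graphs in randomized polynomial time. This contradicts Assumption 2. $\square$
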